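\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.25in,right=1.25in,top=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title[Optimal conditioning at fixed oversampling]{Optimal conditioning at fixed oversampling: polynomial least squares of large total degree on high-dimensional cubes and Gaussian spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

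\begin{abstract}
We determine the smallest possible condition number of a weighted polynomial least-squares problem with at most $\gamma>1$ samples per unknown, in the limit where first the total degree and then the dimension tend to infinity. The density is either Gaussian or an arbitrary almost everywhere positive density on a cube. The points of the domain and their positive weights may be chosen freely. The limit is $(\sqrt\gamma+1)/(\sqrt\gamma-1)$. The upper bound is the theorem of Batson, Spielman and Srivastava, which holds for every function space. We prove the matching lower bound, which applies in particular to Christoffel-weighted approximate Fekete points. It follows from an asymptotically sharp form of Landau's density condition for functions bandlimited to a high-dimensional Euclidean ball or cross-polytope. Our thresholds for the degree and the dimension are not explicit.
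\end{abstract}

\maketitle

\section{Introduction}

A polynomial surrogate for a function $f$ on $\Gamma\subset\R^d$ is an expansion
\[
 f(y)\approx\sum_{k=1}^N \widehat f_k\,\psi_k(y)
\]
in polynomials that are orthonormal under a probability density $\rho$. When the coefficients are fitted to $M$ values of $f$ by weighted least squares, the cost is measured by the oversampling ratio $M/N$ and the stability by the condition number $\kappa$ of the weighted Vandermonde matrix. A good sampling design makes both small.

Guo, Narayan, Yan and Zhou \cite{GNYZ} introduced Christoffel-weighted approximate Fekete points (CFP) for this purpose. They showed that in one variable their greedy procedure reaches $\kappa=1$ with $M=N$ from almost any starting point. In several variables their theory assumes that such a perfect configuration exists, and their computations use $M\approx1.05N$. Their work raises a basic question. At a given oversampling ratio, what is the best condition number that any design can achieve in many variables?

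We answer this question for total degree spaces, when the degree tends to infinity first and the dimension afterwards. The answer is
\begin{equation}\label{eq:kg}
 \kappa_\gamma=\frac{\sqrt\gamma+1}{\sqrt\gamma-1},\qquad \gamma>1 .
\end{equation}
More precisely, we prove the following.
\begin{itemize}
\item Let $\rho$ be Gaussian, or any density on $[-1,1]^d$ that is positive almost everywhere. In the limit just described, the infimum of $\kappa$ over all choices of $M\le\gamma N$ points of $\Gamma$ and all positive weights tends to $\kappa_\gamma$ (Theorem \ref{thm:main}).
\item The sparsification algorithm of Batson, Spielman and Srivastava \cite{BSS} achieves $\kappa_{M/N}$ for every function space. It is therefore asymptotically optimal for these classical spaces, constant included. In this limit nothing can be gained from lattices, cubature rules or any other use of polynomial structure.
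\item Fix $\kappa>1$. Sampling with condition number $\kappa$ for functions bandlimited to a Euclidean ball or a cross-polytope requires at least $\big(\frac{\kappa+1}{\kappa-1}\big)^2-o(1)$ times the Nyquist density as $d\to\infty$. This constant is sharp (Theorem \ref{thm:pw}).
\end{itemize}

Section \ref{sec:form} sets up the optimization problem. Section \ref{sec:results} states the results and the two lemmas behind them, and Section \ref{sec:cfp} returns to CFP. The proofs are in the appendices.

\subsection{Historical discussion}
Random sampling with Christoffel weights is studied in \cite{NJZ,CM}, and is stable with $M$ of order $N\log N$ \cite{CM}. The theorem of \cite{BSS} removes the logarithm and allows any $M>N$; see \cite{CDKU} for its use in least squares. Bartel \cite{Bartel} showed that the resulting number of points has the right order, up to absolute constants, in the worst case over function spaces. The preprint \cite{LP} uses linear programming to study the same trade-off for exponential frames, including nearly isometric sampling on high-dimensional balls. Near isometry, the leading constants in its worst-case lower and upper estimates of the density differ by a factor of four.

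For polynomials, perfect configurations exist in one variable, and on the square for the product Chebyshev density of the second kind \cite{MP}. They do not exist on the ball at large degree \cite{AMO}. Huang \cite{Huang} identifies total degree spaces on symmetric convex bodies locally with Paley--Wiener spaces. He obtains packing bounds on $M/N$ when $\kappa\to1$, and shows that bounded $\kappa$ with $M/N\to1$ requires a Riesz basis of exponentials on the local spectrum. Such bases do not exist on balls for $d\ge2$ \cite{OC,Wan}, nor on convex polytopes with a facet that is not centrally symmetric \cite{Riesz}. For fixed $\kappa>1$ these results force some oversampling without determining how much. To our knowledge the sharp high-dimensional trade-off was not known for total degree spaces, balls or cross-polytopes.

Several of our tools are borrowed. Passing from polynomials to bandlimited functions by weak limits is Beurling's method, used for multivariate polynomials in \cite{AMO,Huang}. Translating a spectrum so that frequencies cross its boundary is central in \cite{KNO,OC}. Lemma \ref{lem:random} uses biased Fourier--Walsh expansions and noise operators \cite{OD}. Its two test matrices differ by alternating signs, as do the test vectors in bounds of Alon--Boppana type \cite{ST}. The ratio in that lemma comes from the edges of Wachter's law \cite{Wachter}, whose low moments were shown to be extremal for random subframes in \cite{HZG}.

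\section{Problem formulation}\label{sec:form}

\subsection{Notation}
We call a probability density $\rho$ on $\Gamma\subset\R^d$ \emph{admissible} in either of two cases:
\begin{enumerate}
\item[(a)] $\Gamma=[-1,1]^d$ and $\rho>0$ almost everywhere;
\item[(b)] $\Gamma=\R^d$ and $\rho(y)=\pi^{-d/2}e^{-|y|^2}$.
\end{enumerate}
In case (a) the density need not be continuous or of product form. Let $P_n$ be the space of polynomials of total degree at most $n$, let $N=\binom{n+d}{d}$ be its dimension, and let $\psi_1,\dots,\psi_N$ be a real $L^2_\rho$-orthonormal basis of it.

We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

\subsection{Discrete least-squares problems}
A \emph{design} consists of points $A=\{y_1,\dots,y_M\}\subset\Gamma$ and weights $w_1,\dots,w_M>0$. Its least-squares matrix is
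\[
 \bs V(A,w)=\big(\sqrt{w_j}\,\psi_k(y_j)\big)_{j,k}\in\R^{M\times N}.
\]
The condition number $\kappa(\bs V)$ is the ratio of the first to the $N$th singular value, and is infinite if the rank is less than $N$. Thus $\kappa(\bs V)\le\kappa$ means that, after a common rescaling of the weights,
\begin{equation}\label{eq:mz}
 \|p\|_{L^2_\rho}^2\le\sum_{j=1}^M w_j|p(y_j)|^2\le\kappa^2\|p\|_{L^2_\rho}^2,\qquad p\in P_n .
\end{equation}
It makes no difference whether $p$ is real or complex. The quantity we study is
\[
 \kappa_n^*(\rho,\gamma)=\inf\big\{\kappa(\bs V(A,w)) : M\le\gamma N\big\}.
\]

We use the following form of \cite[Theorem 3.1]{BSS}; for general measures see \cite[Theorem 3]{CDKU}. For every integer $M>N$ there is a design with at most $M$ points such that all $N$ singular values of $\bs V(A,w)$ lie in $[1-\sqrt{N/M},\,1+\sqrt{N/M}]$. Consequently, in every dimension,
\begin{equation}\label{eq:bss}
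 \limsup_{n\to\infty}\kappa_n^*(\rho,\gamma)\le\kappa_\gamma .
\end{equation}

\section{The optimal condition number}\label{sec:results}

\subsection{Total degree spaces}
Our main result is that \eqref{eq:bss} becomes an equality as the dimension grows.

\begin{theorem}\label{thm:main}
Let $\gamma>1$ and $1\le\kappa<\kappa_\gamma$. There is $d_0=d_0(\gamma,\kappa)$ with the following property. If $d\ge d_0$, $\rho$ is admissible, and $n\ge n_0(\rho,\gamma,\kappa)$, then every design with $M\le\gamma N$ points has $\kappa(\bs V(A,w))>\kappa$. Hence, for any admissible densities $\rho_d$ in dimensions $d=1,2,\dots$,
\[
 \lim_{d\to\infty}\liminf_{n\to\infty}\kappa_n^*(\rho_d,\gamma)
 =\lim_{d\to\infty}\limsup_{n\to\infty}\kappa_n^*(\rho_d,\gamma)
 =\frac{\sqrt\gamma+1}{\sqrt\gamma-1}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The threshold $d_0$ does not depend on the density, but it must depend on $\gamma$. Indeed, for a product density the tensor Gauss rule has condition number one with $(n+1)^d\le d!\,N$ points.

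\subsection{Bandlimited functions}
For a convex body $S\subset\R^d$, let $\cB_S$ be the space of Schwartz functions whose Fourier transform has compact support in the interior of $S$. A positive Radon measure $\nu$ is \emph{$\kappa$-sampling for $S$} if, for some $a>0$,
\[
 a\|f\|_2^2\le\int|f|^2\,d\nu\le\kappa^2a\|f\|_2^2,\qquad f\in\cB_S .
\]
By Landau's theorem \cite{Landau}, a sampling set has lower density at least $|S|/(2\pi)^d$. We find the additional factor that a prescribed condition number costs in high dimension.

\begin{theorem}\label{thm:pw}
Let $\gamma>1$ and $1\le\kappa<\kappa_\gamma$. For all $d\ge d_0(\gamma,\kappa)$ there is $L_0=L_0(d,\gamma,\kappa)$ with the following property. Let $S$ be the unit ball of $\ell^1$ or of $\ell^2$ in $\R^d$, and let $\nu$ be $\kappa$-sampling for $S$. Then every open axis-parallel cube of side $L\ge L_0$ contains at least $\gamma|S|(L/2\pi)^d$ points of $\supp\nu$.
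\end{theorem}
\begin{proof}
See Appendix \ref{app:pw}.
\end{proof}

The $\ell^1$ ball governs polynomials on the cube, and the $\ell^2$ ball governs the Gaussian case. For each of the two bodies the conclusion fails when $\kappa>\kappa_\gamma$, since otherwise the argument of Appendix \ref{app:main} would contradict \eqref{eq:bss}. The shape of $S$ matters: when $S$ is a cube, a lattice samples isometrically at the Nyquist density in every dimension.

\subsection{Random selection and translation}
The constant \eqref{eq:kg} comes from a statement about arbitrary matrices. For $0<p<q<1$ put
\[
 \kappa(p,q)=\frac{\sqrt{q(1-p)}+\sqrt{p(1-q)}}{\sqrt{q(1-p)}-\sqrt{p(1-q)}},
\]
and note that $\kappa(p,\gamma p)\to\kappa_\gamma$ as $p\to0$.

\begin{lemma}\label{lem:random}
Let $0<p<q<1$, $C>0$ and $0<a\le b$, with $b/a<\kappa(p,q)$. There is $\delta=\delta(p,q,C,a,b)>0$ with the following property. Let $V\in\C^{M\times N'}$ satisfy $M\le qN'$ and $\|V\|\le C$. Divide the columns of $V$ into groups in any way, keep each group independently with probability $p$, and call the resulting matrix $V_I$. Then the expected number of eigenvalues of $V_I^*V_I$ outside $[a^2,b^2]$ is at least $\delta N'$.
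\end{lemma}
\begin{proof}
See Appendix \ref{app:random}.
\end{proof}

The idea is that selection with a probability larger than $q$ produces null vectors, by counting dimensions. We transport them to probability $p$ in two ways. The two results have the same norm, while their images under $V$ differ in norm by a factor close to $\kappa(p,q)$.

A sampling problem contains no random selection. Its substitute is the fact that a sampling inequality for $S$ also holds for every translate of $S$.

\begin{lemma}\label{lem:toeplitz}
Let $\gamma>1$, $1\le\kappa<\kappa_\gamma$ and $d\ge d_0(\gamma,\kappa)$. Let $S\subset\R^d$ be a dilate of the unit ball of $\ell^1$ or $\ell^2$, and let $h>0$. Suppose that the vectors $v_k\in\C^M$, $k\in\Z^d$, have two properties:
\begin{enumerate}
\item $v_k^*v_l$ depends only on $k-l$;
\item for every $\theta\in\R^d$, the Gram matrix of $\{v_k:\theta+hk\in S\}$ has its spectrum in $[1,\kappa^2]$.
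\end{enumerate}
Then $M>\gamma|S|/h^d$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:toeplitz}.
\end{proof}

This is the main step. The dilate $(1+T/d)S$ has about $e^T$ times the volume of $S$. We divide its frequencies into groups according to their direction and keep each group with probability $e^{-T}$. We then show that the resulting Gram matrix has the same limiting spectral distribution as the Gram matrix on $S$, so that Lemma \ref{lem:random} applies.

\section{Consequences for CFP}\label{sec:cfp}

The CFP matrix $\bs V(A,Q)$ of \cite{GNYZ} is $\bs V(A,w)$ with $w_j=1/\sum_k\psi_k(y_j)^2$. Since $\kappa_{1.05}=81.98\ldots$ and $\kappa_9=2$, Theorem \ref{thm:main} contains the following statements.

\begin{corollary}
Let $\rho$ be admissible, let $d$ exceed an absolute constant, and let $n\ge n_0(\rho)$. Then every $A\subset\Gamma$ with $M\le1.05N$ has $\kappa(\bs V(A,Q))>81$, and every $A\subset\Gamma$ with $\kappa(\bs V(A,Q))\le2$ has $M>8.9N$. The same holds for any other positive weights.
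\end{corollary}

These limits persist if the candidate mesh is refined, if the enrichment is changed, or if greedy selection is replaced by global optimization.

We do not prove that CFP attains $\kappa_\gamma$, and the designs behind \eqref{eq:bss} need not have Christoffel weights. Since $d_0$ and $n_0$ are obtained by compactness, the results do not certify any particular computation in \cite{GNYZ}. They also do not cover fixed degree with growing dimension, or hyperbolic crosses.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We deduce the theorem from Theorem \ref{thm:pw}. In view of \eqref{eq:bss}, only the first assertion needs proof. Choose $\gamma'>\gamma$ with $\kappa<\kappa_{\gamma'}$, and fix $d$ large enough for Theorem \ref{thm:pw} with the pair $(\gamma',\kappa)$. Suppose that designs satisfying \eqref{eq:mz} are given for infinitely many $n$. It suffices to show that $\liminf M/N\ge\gamma'$ along these $n$.

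\subsection*{Weak limits}
Let $S$ be a dilate of one of the two unit balls, let $a>0$, and let $\nu_n$ be finitely supported positive measures. Suppose that for each $f\in\cB_S$ there are continuous functions $f_n\to f$, locally uniformly, with
\begin{equation}\label{eq:weak}
\begin{gathered}
 a\|f\|_2^2-o(1)\le\int|f_n|^2d\nu_n\le\kappa^2a\|f\|_2^2+o(1),\\
 \int|x|^2|f_n|^2d\nu_n=O(1).
\end{gathered}
\end{equation}
For each compact set some $f\in\cB_S$ has no zero on it, so the $\nu_n$ are locally uniformly bounded. Every subsequence therefore has a vaguely convergent subsequence. The second line of \eqref{eq:weak} lets us pass to the limit in the first, so the limit measure is $\kappa$-sampling for $S$. Each point of its support is a limit of points of $\supp\nu_n$. With $Q_L=(-L/2,L/2)^d$, Theorem \ref{thm:pw} gives
\begin{equation}\label{eq:count}
 \liminf_n\#(\supp\nu_n\cap Q_L)\ge\gamma'|S|(L/2\pi)^d,
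\end{equation}
provided $L$ is at least $L_0$ divided by the radius of $S$.

\subsection*{The cube}
Write $y=\cos\theta$ coordinatewise, with $\theta\in[0,\pi]^d$. Let $\tilde\rho$ be the density in these variables, and let $y_j=\cos\theta^{(j)}$. Almost every $z\in(0,\pi)^d$ is a Lebesgue point of $\tilde\rho$ with $a=\tilde\rho(z)>0$. Fix such a point, let $S$ be the unit $\ell^1$ ball, and put
\[
 \nu_n=n^d\sum_jw_j\,\delta_{n(\theta^{(j)}-z)} .
\]
For $f\in\cB_S$ define
\[
 p_n(\cos\theta)=\sum_{\epsilon\in\{\pm1\}^d}\ \sum_{k\in\Z^d}f\big(n(\epsilon\theta-z+2\pi k)\big),
\]
where $\epsilon\theta$ is the coordinatewise product. By Poisson summation, the right side is a trigonometric polynomial with frequencies in $nS$. It is even in each variable, so $p_n\in P_n$.

On $[0,\pi]^d$, the terms other than $f(n(\theta-z))$ sum to $O(n^{-d})$, because $f$ decays rapidly and $z$ is an interior point. Taking $p=1$ in \eqref{eq:mz} gives $\sum_jw_j\le\kappa^2$. Also
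\[
 n^d\int|f(n(\theta-z))|^2\tilde\rho(\theta)\,d\theta\to a\|f\|_2^2 .
\]
So \eqref{eq:mz} for $p_n$ gives the first line of \eqref{eq:weak} with $f_n=f$. The second line follows by applying the first to the functions $x_if\in\cB_S$.

The integral over $z$ of the count in \eqref{eq:count} is at most $M(L/n)^d$. Fatou's lemma and $|S|=2^d/d!$ give
\[
 \liminf Mn^{-d}\ge\gamma'\pi^d|S|(2\pi)^{-d}=\gamma'/d! .
\]
Since $N\sim n^d/d!$, this is the required bound.

\subsection*{The Gaussian density}
Put $\lambda^2=2n+d$, fix $z$ with $|z|<1$, and substitute $y=\lambda z+x/\lambda$. The map $p\mapsto\lambda^{-d/2}(p\sqrt\rho)(\lambda z+x/\lambda)$ is an isometry from $L^2_\rho$ to $L^2(dx)$. It sends Hermite polynomials of degree $k$ to eigenfunctions of
\[
 \cH_n=-\Delta+|z+\lambda^{-2}x|^2
\]
with eigenvalue $(2k+d)/\lambda^2$. Let $\nu_n$ have mass $\lambda^dw_j/\rho(y_j)$ at $\lambda(y_j-\lambda z)$. Then \eqref{eq:mz} says that
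\begin{equation}\label{eq:osc}
 \|F\|_2^2\le\int|F|^2d\nu_n\le\kappa^2\|F\|_2^2
\end{equation}
for $F$ in the spectral subspace $\{\cH_n\le1\}$.

Let $S_z$ be the Euclidean ball of radius $\sqrt{1-|z|^2}$, and let $f\in\cB_{S_z}$. Choose $0<b<b'<1$ with $|\xi|^2+|z|^2\le b$ on $\supp\widehat f$. Let $\Pi_n$ be the spectral projection of $\cH_n$ onto $(b',\infty)$, and put $f_n=f-\Pi_nf$. For large $n$, the function $f_n$ corresponds to a polynomial of degree at most $n-1$. Thus \eqref{eq:osc} applies to $f_n$ and to each $x_if_n$.

Write $\cH_n=\cH+\lambda^{-2}W_n$, where $\cH=-\Delta+|z|^2$ and $W_n=2z\cdot x+\lambda^{-2}|x|^2$. Plancherel's theorem gives $\|\cH^kf\|_2+\|W_n\cH^kf\|_2\le C(1+k)^2b^k$, uniformly in $n$. We iterate the identity
\[
 \cH_n\Pi_n\cH^kf=\Pi_n\cH^{k+1}f+\lambda^{-2}\Pi_nW_n\cH^kf
\]
and use $\|\cH_n^{-k}\Pi_n\|\le(b')^{-k}$. The result is
\[
 \cH_n\Pi_nf=\lambda^{-2}\sum_{k\ge0}\cH_n^{-k}\Pi_nW_n\cH^kf=O(\lambda^{-2})\quad\text{in }L^2 .
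\]
Hence $\|\Pi_nf\|_2=O(\lambda^{-2})$, and
\[
 \big\||z+\lambda^{-2}x|\,\Pi_nf\big\|_2^2\le\langle\cH_n\Pi_nf,\Pi_nf\rangle=O(\lambda^{-4}).
\]
It follows that $f_n\to f$ in $L^2$ and that $\||x|f_n\|_2=O(1)$. Since $\|\cH_n^kf_n\|_2\le\|f\|_2$ for all $k$, interior elliptic estimates bound $f_n$ in every local Sobolev norm. So the convergence is locally uniform, and \eqref{eq:weak} holds with $a=1$.

Fix $r<1$ and take $L$ so large that \eqref{eq:count} holds for all $|z|\le r$. The integral of the count over $z$ is at most $M(L/\lambda^2)^d$. Applying Fatou's lemma and then letting $r\to1$, we get
\[
 \liminf M\lambda^{-2d}\ge\frac{\gamma'}{(2\pi)^d}\int_{|z|<1}|S_z|\,dz=\frac{\gamma'}{(2\pi)^d}\,\frac{\pi^d}{d!}.
\]
Since $N\sim\lambda^{2d}/(2^dd!)$, the proof is complete. \qed

\section{Proof of Theorem \ref{thm:pw}}\label{app:pw}

Choose $\gamma'>\gamma$ and $\kappa'>\kappa$ with $\kappa'<\kappa_{\gamma'}$. Fix $d$ large enough for Lemma \ref{lem:toeplitz} with the pair $(\gamma',\kappa')$. Then fix $\varepsilon\in(0,1)$ with $\gamma'(1-\varepsilon)^d\ge\gamma(1+\varepsilon)^d$.

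We may assume that $a=1$ and that the cube is centered at the origin. The upper sampling inequality, applied to the translates of one function, bounds the $\nu$-mass of every unit cube by a constant depending only on $d$ and $\kappa$.

Choose a real $\chi\in C_c^\infty$, supported in the centered open cube of side $1+\varepsilon$, with $\sum_{k\in\Z^d}\chi(x-k)^2=1$. Put
\[
 \ell=L/(1+\varepsilon),\qquad h=2\pi/\ell,\qquad\chi_\ell(x)=\chi(x/\ell).
\]
For $\theta\in\R^d$ consider
\[
 F(x)=\sum_{k:\ \theta+hk\in(1-\varepsilon)S}c_k\,e^{i(\theta+hk)\cdot x}.
\]
Since $|F|$ is $\ell\Z^d$-periodic, $\|\chi_\ell F\|_2^2=\ell^d|c|^2$. Also $\|F\|_\infty\le C\ell^{d/2}|c|$ for $\ell\ge1$.

Take $\varphi\in\cB_{\varepsilon S}$ with $\widehat\varphi=1$ near the origin. Then $(\chi_\ell*\varphi)F\in\cB_S$. The function $r_\ell=\chi_\ell-\chi_\ell*\varphi$ has Fourier transform $\ell^d\widehat\chi(\ell\xi)(1-\widehat\varphi(\xi))$, so it tends to zero in the Schwartz topology as $\ell\to\infty$. Thus $r_\ell F$ has norm $o(\ell^{d/2})|c|$ in both $L^2(dx)$ and $L^2(\nu)$. We conclude that
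\begin{equation}\label{eq:period}
 (1-o(1))|c|^2\le\ell^{-d}\int|\chi_\ell F|^2d\nu\le(\kappa^2+o(1))|c|^2,
\end{equation}
uniformly in $\theta$, $c$ and $\nu$.

We may assume that the cube contains only finitely many points $x_1,\dots,x_M$ of $\supp\nu$. Put
\[
 v_k=\Big(\ell^{-d/2}\,\nu(\{x_j\})^{1/2}\,\chi_\ell(x_j)\,e^{ihk\cdot x_j}\Big)_{j=1}^M .
\]
The middle term of \eqref{eq:period} is $|\sum_kc_kv_k|^2$. For large $\ell$, a common multiple of these vectors satisfies the hypotheses of Lemma \ref{lem:toeplitz} with $\kappa'$ and $(1-\varepsilon)S$. Therefore
\[
 M>\gamma'(1-\varepsilon)^d|S|(\ell/2\pi)^d\ge\gamma|S|(L/2\pi)^d .
\]
This proves the theorem. \qed

\section{Proof of Lemma \ref{lem:random}}\label{app:random}

Fix $r\in(q,1)$ such that $\varkappa=\kappa(p,r)>b/a$. For a random matrix $Y$ write $\|Y\|_2=(\E\|Y\|_F^2)^{1/2}$. Let $E_i$ be the coordinate projection onto the $i$th group of columns. For a $0$--$1$ vector $\eta$, put $E(\eta)=\sum_i\eta_iE_i$.

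\subsection*{Approximate null vectors}
Let the $\eta_i$ be independent Bernoulli variables of mean $r$. For an integer $k\ge1$, to be chosen below, put
\[
 X(\eta)=\big(E(\eta)(I-C^{-2}V^*V)\big)^kE(\eta).
\]
This is a contraction. It acts as the identity on the null vectors of $V$ that are supported on the selected columns. These form a space of expected dimension at least $rN'-M$. Since $x(1-x)^{2k}\le1/(2k)$ on $[0,1]$, we obtain
\begin{equation}\label{eq:null}
 \|X\|_2^2\ge(r-q)N',\qquad\|VX\|_2^2\le\frac{C^2N'}{2k}.
\end{equation}

\subsection*{Transport}
For $0<u<1$, the functions
\[
 \chi_J^u(\epsilon)=\prod_{j\in J}\frac{\epsilon_j-u}{\sqrt{u(1-u)}}
\]
form an orthonormal basis when the $\epsilon_j$ are independent Bernoulli variables of mean $u$. The matrix $E_iX(\eta)$ equals $\eta_i$ times a polynomial of degree at most $k$ in the other variables. So there are constant matrices $X_{i,J}=E_iX_{i,J}$, indexed by $i\notin J$ with $|J|\le k$, such that $X=X^{r,1}$, where
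\[
 X^{u,t}(\epsilon)=\sum_i\frac{\epsilon_i}{\sqrt u}\sum_{J\not\ni i}t^{|J|}X_{i,J}\,\chi_J^u(\epsilon).
\]
We put $X_{i,J}=0$ for $|J|>k$. In $X^{u,t}$ the variables $\epsilon_j$ always have mean $u$.

Let $t=\pm1$. Different groups occupy different rows of $X^{u,t}$, so
\begin{equation}\label{eq:same}
 \|X^{u,t}\|_2^2=\sum_{i,J}\|X_{i,J}\|_F^2=\|X\|_2^2 .
\end{equation}
Define
\[
 P_J=\sum_{i\notin J}VX_{i,J},\qquad R_J=\sum_{i\in J}VX_{i,J\setminus\{i\}} .
\]
The identity $\epsilon_i/\sqrt u=\sqrt u+\sqrt{1-u}\,\chi^u_{\{i\}}$ gives
\[
 VX^{u,t}=\sum_Jt^{|J|}\big(\sqrt u\,P_J+t\sqrt{1-u}\,R_J\big)\chi_J^u .
\]
Regard $P=(P_J)$ and $R=(R_J)$ as Euclidean vectors. They do not depend on $u$ or $t$, and
\[
 \|VX^{u,t}\|_2=\big|\sqrt u\,P+t\sqrt{1-u}\,R\big| .
\]
In particular $e=\sqrt r\,P+\sqrt{1-r}\,R$ has length $\|VX\|_2$. Put $\tau_\pm=\sqrt{1-p}\pm\sqrt{p(1-r)/r}$, so that $\tau_+/\tau_-=\varkappa$. Eliminating $P$ gives
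\[
 \sqrt p\,P\pm\sqrt{1-p}\,R=\sqrt{p/r}\;e\pm\tau_\mp R .
\]
Hence
\begin{equation}\label{eq:ratio}
 \|VX^{p,-1}\|_2\ge\varkappa\,\|VX^{p,1}\|_2-(\varkappa+1)\|VX\|_2 .
\end{equation}

\subsection*{Operator norms}
We must show that the transported matrices cannot concentrate on a few eigenvectors. Let $0\le t\le t_0=\sqrt{p(1-r)/(r(1-p))}$. Take independent pairs $(\epsilon_i,\eta_i)$ of Bernoulli variables, with means $p$ and $r$, such that
\[
 \E\,\epsilon_i\eta_i=pr+t\sqrt{p(1-p)r(1-r)}\in[pr,p].
\]
Then $\E[\chi_J^r(\eta)\mid\epsilon]=t^{|J|}\chi_J^p(\epsilon)$, and $\pi_t=\mathbb P(\eta_i=1\mid\epsilon_i=1)\ge r$. Consequently
\[
 E(\epsilon)\,\E[X(\eta)\mid\epsilon]=\pi_t\sqrt{p/r}\;X^{p,t}(\epsilon).
\]
The left side is a contraction. So $\|X^{p,t}(\epsilon)\|\le(pr)^{-1/2}$ for every $\epsilon$ and every $t\in[0,t_0]$. Since $X^{p,t}(\epsilon)$ is a polynomial of degree at most $k$ in $t$, Lagrange interpolation gives
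\[
 \|X^{p,\pm1}(\epsilon)\|\le D=D(k,p,r).
\]

\subsection*{Conclusion}
Let $V_I$ consist of the groups with $\epsilon_i=1$. Let $\Pi$ be the spectral projection of $V_I^*V_I$ for the eigenvalues outside $[a^2,b^2]$, and let $m=\E\operatorname{rank}\Pi$. The columns of $X^{p,\pm1}$ are supported on the selected coordinates, and $\|\Pi X^{p,\pm1}\|_2\le D\sqrt m$. By \eqref{eq:same},
\[
 \|VX^{p,1}\|_2\ge a\big(\|X\|_2-D\sqrt m\big),\qquad
 \|VX^{p,-1}\|_2\le b\|X\|_2+CD\sqrt m .
\]
Inserting these bounds in \eqref{eq:ratio} and using \eqref{eq:null}, we get
\[
 (C+\varkappa a)D\sqrt{m/N'}\ge(\varkappa a-b)\sqrt{r-q}-\frac{(\varkappa+1)C}{\sqrt{2k}} .
\]
Choose $k$ so that the right side is positive. This gives $m\ge\delta N'$. \qed

\section{Proof of Lemma \ref{lem:toeplitz}}\label{app:toeplitz}

Suppose that there are counterexamples along a sequence $d\to\infty$, all for the same type of ball. In this appendix $N=|S|/h^d$, so that $M\le\gamma N$. Limits in $d$ are taken along a fixed free ultrafilter on this sequence, so every bounded sequence converges.

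We rescale $S$ and $h$ together so that $S=\{s\le0\}$, where
\[
 s(\xi)=|\xi|-d\qquad\text{or}\qquad s(\xi)=d^{-1/2}\|\xi\|_1-d .
\]
Put $S_T=\{s\le T\}=(1+T/d)S$, and let $\mu$ be Lebesgue measure divided by $|S|$. The image of $\mu$ under $s$ has density $(1+s/d)_+^{d-1}$. This density tends to $e^s$ and is at most $\max(e^s,e^{s/2})$ for $d\ge2$.

Let $\theta$ be uniform on $[0,h)^d$. Sums over frequencies run over $\theta+h\Z^d$, and we write $v_\xi=v_k$ for $\xi=\theta+hk$. Then $G(\xi,\eta)=v_\xi^*v_\eta$ depends only on $\xi-\eta$, and
\[
 |v_\xi|\le\kappa,\qquad\frac1N\,\E\sum_\xi f(\xi)=\int f\,d\mu .
\]

\subsection{Geometry}
We define a smooth substitute $\omega$ for the unit normal $\nabla s$, and a function $H$ that plays the role of mean curvature. For the Euclidean ball, put
\[
 \omega=\xi/|\xi|,\qquad H=(d-1)/|\xi| .
\]
For the $\ell^1$ ball, put
\[
 \omega_0=d^{-1/2}(\tanh\xi_l)_{l=1}^d,\qquad\omega=\frac{\omega_0}{|\omega_0|},\qquad
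 H=\dv\omega_0=d^{-1/2}\sum_l\operatorname{sech}^2\xi_l .
\]
Let $\Omega=\{H<3\}$. We claim the following, for each fixed $T$.
\begin{enumerate}
\item[(G1)] The essential supremum over $\Omega$ of
$|\nabla s-\omega|+\|D\omega\|_F+|\nabla H|+|\dv\omega-H|$ tends to zero.
\item[(G2)] $\mu(S_T\cap\{|H-1|>\varepsilon\})\to0$ for every $\varepsilon>0$.
\item[(G3)] There is a constant $C_T$ such that $\big\|\sum_{\xi\in\Omega\cap S_T}v_\xi v_\xi^*\big\|\le C_T$ for all $\theta$ and all large $d$.
\end{enumerate}

For the Euclidean ball, (G1) and (G2) follow directly from the formulas. For the $\ell^1$ ball, each of
\[
 1-|\omega_0|^2,\qquad|\nabla s-\omega_0|^2,\qquad\|D\omega_0\|_F^2,\qquad\tfrac14|\nabla H|^2
\]
lies between $0$ and $H/\sqrt d$. Together with $D\omega=|\omega_0|^{-1}(I-\omega\omega^T)D\omega_0$, this gives (G1).

Next put $R=\sqrt d\,(d+T)$. One coordinate and two coordinates of a uniform point of the $\ell^1$ ball $S_T$ have the densities
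\[
 \frac d{2R}\Big(1-\frac{|x|}R\Big)_+^{d-1}\qquad\text{and}\qquad
 \frac{d(d-1)}{4R^2}\Big(1-\frac{|x|+|y|}R\Big)_+^{d-2}.
\]
Since $\int_\R\operatorname{sech}^2=2$, dominated convergence shows that the first two moments of $H$ on $S_T$ tend to $1$. This gives (G2).

For (G3), let $t$ be uniform on the sphere of radius $\sqrt d$ in the Euclidean case, and uniform on $\{\pm1\}^d$ in the $\ell^1$ case. In the two cases we have, respectively,
\begin{align*}
 s(\xi+t)&\le s(\xi)+t\cdot\omega(\xi)+\frac d{2|\xi|},\\
 s(\xi+t)&\le s(\xi)+d^{-1/2}\sum_lt_l\operatorname{sgn}\xi_l+2d^{-1/2}\,\#\{l:|\xi_l|<1\},
\end{align*}
where $\operatorname{sgn}0=1$. On $\Omega$ the last term is at most $15$ in both cases. The law of the middle term does not depend on $\xi$ and tends to the standard normal law. Hence $\mathbb P(\xi+t\in S)\ge c_T>0$ for all $\xi\in\Omega\cap S_T$ and all large $d$. By hypothesis (2), in the order of Hermitian matrices,
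\[
 c_T\sum_{\xi\in\Omega\cap S_T}v_\xi v_\xi^*\le\E_t\sum_{\xi+t\in S}v_\xi v_\xi^*\le\kappa^2I .
\]
This proves (G3).

Finally, fix a smooth function $\beta$ with values in $[0,1]$, equal to $1$ on $[0,3/2]$ and to $0$ on $[2,\infty)$. Put $\vartheta=\beta(H)$. This is a smooth cutoff supported in $\Omega$.

\subsection{Cyclic sums}
For a bounded function $F$ of $m$ frequencies $\xi_1,\dots,\xi_m\in\R^d$, with bounded support, define
\[
 \cA(F)=\frac1N\,\E\sum_{\xi_1,\dots,\xi_m}F(\xi_1,\dots,\xi_m)\,G(\xi_1,\xi_2)G(\xi_2,\xi_3)\cdots G(\xi_m,\xi_1).
\]
We regard the indices as the vertices of a cycle. Let $b_1,\dots,b_m$ be functions supported in $\Omega\cap S_T$, which may depend on further random variables independent of $\theta$. For $F=\prod_jb_j(\xi_j)$, the sum is $\tr(b_1G\cdots b_mG)$, with each $b_j$ acting as a diagonal matrix. By (G3) and H\"older's inequality for Schatten norms,
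\begin{equation}\label{eq:holder}
 \Big|\cA\Big(\E\prod_jb_j(\xi_j)\Big)\Big|\le C_T^m\prod_j\Big(\E\int|b_j|^md\mu\Big)^{1/m}.
\end{equation}

We shall insert functions of the cosines $c_{ij}=\omega(\xi_i)\cdot\omega(\xi_j)$. Let $\cF_m$ be the linear span of the functions
\begin{equation}\label{eq:theta}
 \Theta(\bs c)=\E\prod_{j=1}^mf_j(Z_j)
\end{equation}
of a correlation matrix $\bs c=(c_{ij})$. Here $r$ is any positive integer, the $Z_j\in\R^r$ are centered and jointly Gaussian with $\E Z_iZ_j^T=c_{ij}I_r$, and the $f_j$ are real Borel functions of polynomial growth.

Concatenating independent Gaussian vectors shows that $\cF_m$ is an algebra. It contains every $c_{ij}$. If the $f_j$ are polynomials, then so is $\Theta$. When the $c_{ij}$ are the cosines above, we may take $Z_j=g\,\omega(\xi_j)$, where $g$ is an $r\times d$ standard Gaussian matrix.

Let $\bs\phi=(\phi_1,\dots,\phi_m)$ consist of bounded real Borel functions that vanish on $(T,\infty)$ for some $T$. Define
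\[
 \cL(\Theta;\bs\phi)=\lim_d\cA\Big(\Theta(\bs c)\prod_j\phi_j(s(\xi_j))\,\vartheta(\xi_j)\Big).
\]
For $\Theta$ of the form \eqref{eq:theta}, inequality \eqref{eq:holder} gives
\begin{equation}\label{eq:cont}
 |\cL(\Theta;\bs\phi)|\le C_T^m\prod_j\|f_j(Z_j)\|_{L^m}\,\|\phi_j\|_{L^m(e^sds)} .
\end{equation}
By multilinearity, we may therefore approximate the $f_j$ by polynomials or by bounded functions, and the $\phi_j$ by functions in $C_c^\infty(-\infty,T)$.

\subsection{An identity from translation invariance}
Let $\phi_j\in C_c^\infty(\R)$, and write $\bs\phi^{\bs u}=(\phi_j(\cdot-u_j))_j$. By \eqref{eq:cont}, $\cL(\Theta;\bs\phi^{\bs u})$ is smooth in $\bs u$, and $\partial_{u_j}$ acts by replacing $\phi_j$ with $-\phi_j'$. We claim that for every vertex $i$ and every $\Theta\in\cF_m$,
\begin{equation}\label{eq:ward}
 \sum_{j=1}^m\partial_{u_j}\cL(c_{ij}\Theta;\bs\phi^{\bs u})=\cL(\Theta;\bs\phi^{\bs u}).
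\end{equation}

It suffices to treat $\bs u=0$ and, by \eqref{eq:cont}, polynomial $\Theta$. Since $G$ depends only on differences,
\[
 \cA(F)=\sum_{k_2,\dots,k_m}G(0,hk_2)\cdots G(hk_m,0)\int F(\xi,\xi+hk_2,\dots,\xi+hk_m)\,d\mu(\xi),
\]
and only finitely many terms are nonzero. Take $F=\Theta(\bs c)\prod_j\phi_j(s(\xi_j))\vartheta(\xi_j)$. In each integral, apply the divergence theorem to the compactly supported Lipschitz field $\xi\mapsto F\,\omega(\xi_i)$. This gives
\[
 \cA\big(F\,\dv\omega(\xi_i)\big)+\sum_j\cA\big(\omega(\xi_i)\cdot\nabla_{\xi_j}F\big)=0 .
\]
The first term tends to $\cL(\Theta;\bs\phi)$, by (G1), (G2) and \eqref{eq:holder}.

When the derivative falls on $\phi_j(s(\xi_j))$, it produces $\phi_j'(s(\xi_j))\,\omega(\xi_i)\cdot\nabla s(\xi_j)$. If we replace $\nabla s$ by $\omega$, these terms tend to the negative of the left side of \eqref{eq:ward}. The error in this replacement, and every remaining term, contains a factor
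\[
 \omega(\xi_i)\cdot e(\xi_j)\quad\text{with }e=\nabla s-\omega\text{ or }e=\nabla\vartheta,
 \qquad\text{or}\qquad\omega(\xi_k)^TD\omega(\xi_j)\,\omega(\xi_i).
\]
We separate the variables in such a factor by means of independent standard Gaussian vectors $g',g''\in\R^d$:
\[
 x\cdot y=\E\,(g'\cdot x)(g'\cdot y),\qquad
 x^TBy=\E\,(g'\cdot x)\,(g'^TBg'')\,(g''\cdot y).
\]
We have $\|g'\cdot e\|_{L^m}\le C_m|e|$ and $\|g'^TBg''\|_{L^m}\le C_m\|B\|_F$, with $C_m$ independent of $d$. So all these terms tend to zero, by (G1) and \eqref{eq:holder}. This proves \eqref{eq:ward}.

\subsection{Only parallel and orthogonal directions contribute}
Call $\Theta\in\cF_m$ \emph{null}, and write $\Theta\equiv0$, if $\cL(\Theta\Theta';\bs\phi)=0$ for all $\Theta'\in\cF_m$ and all $\phi_j\in C_c^\infty(\R)$. The null functions form an ideal. We claim that on every cycle, for all vertices $i,j,k$,
\begin{equation}\label{eq:ultra}
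 c_{ij}(c_{ik}-c_{jk})\equiv0 .
\end{equation}
The case $k=i$ reads $c_{ij}(1-c_{ij})\equiv0$.

We argue for all cycles at once, by induction on the length $\ell$ of an arc joining $i$ to $j$. The claim is trivial when $i=j$. Let $\ell\ge1$, assume the claim for shorter arcs, and label the arc $0,1,\dots,\ell$.

\smallskip\noindent\emph{A positive measure.}
Fix bounded $f_j$ and $\phi_j\in C_c^\infty$ for $0<j<\ell$, and put
\[
 B_j=\sum_\zeta f_j(g\omega(\zeta))\,\phi_j(s(\zeta))\,\vartheta(\zeta)\,v_\zeta v_\zeta^*,\qquad
 Y(\xi,\eta)=v_\xi^*B_1\cdots B_{\ell-1}v_\eta .
\]
Fix also $0\le\phi\in C_c^\infty$. For $u,v\in\R$, define a positive measure $\sigma_{u,v}$ on $[-1,1]$ by
\[
 \sigma_{u,v}(P)=\lim_d\frac1N\,\E\sum_{\xi,\eta}P\big(\omega(\xi)\cdot\omega(\eta)\big)\,|Y(\xi,\eta)|^2\,
 \phi(s(\xi)-u)\vartheta(\xi)\,\phi(s(\eta)-v)\vartheta(\eta)
\]
for continuous $P$. By (G3), the matrices $B_j$ and $\sum_\eta\phi(s(\eta)-v)\vartheta(\eta)v_\eta v_\eta^*$ have bounded norms. None of them depends on $u$. Summing first over $\eta$ and using $|v_\xi|\le\kappa$, we get, for fixed $v$,
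\begin{equation}\label{eq:mass}
 \sigma_{u,v}(1)\le C\int\phi(s-u)e^s\,ds=C'e^u\qquad\text{for all }u\in\R .
\end{equation}

\smallskip\noindent\emph{The measure is supported on $\{0,1\}$.}
Write $c$ for the variable in $[-1,1]$. Let $P$ be a polynomial divisible by $c(1-c)$. Expanding $|Y|^2$ expresses $\sigma_{u,v}(P)$ as a value of $\cL$ on a cycle of length $2\ell$, in which $0$ and $\ell$ are opposite vertices and $P(c_{0\ell})$ is inserted. Any other vertex $j$ is joined to both of them by arcs shorter than $\ell$. The induction hypothesis therefore gives
\[
 c_{0j}P(c_{0\ell})\equiv c_{0j}P(c_{j\ell})\equiv0,
\]
and likewise $c_{\ell j}P(c_{0\ell})\equiv0$. So \eqref{eq:ward}, at the vertices $0$ and $\ell$, reduces to
\[
 \partial_u\sigma(P)+\partial_v\sigma(cP)=\sigma(P),\qquad
 \partial_u\sigma(cP)+\partial_v\sigma(P)=\sigma(P).
\]
Apply the second equation to $cP$ and subtract it from the first. This gives $\partial_u\sigma((1-c^2)P)=\sigma((1-c)P)$. With $v$ fixed, $\tilde\sigma_u=e^{-u}\sigma_{u,v}$ and $f=(1-c)P$, it becomes
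\begin{equation}\label{eq:ode}
 \frac d{du}\,\tilde\sigma_u\big((1+c)f\big)=-\tilde\sigma_u(cf).
\end{equation}
By \eqref{eq:mass}, the measures $\tilde\sigma_u$ have uniformly bounded mass. Uniform approximation thus extends \eqref{eq:ode} to every continuous $f$ with $f(0)=f(1)=0$.

Take such an $f\ge0$, and put $y(u)=\tilde\sigma_u((1+c)f)$. This function is nonnegative and bounded on $\R$. Let $\varepsilon>0$.
\begin{itemize}
\item If $\supp f\subset[\varepsilon,1]$, then $y'\le-\varepsilon y/2$. Boundedness as $u\to-\infty$ forces $y=0$.
\item If $\supp f\subset[-1,-\varepsilon]$, then $y'\ge\varepsilon y$. Boundedness as $u\to+\infty$ forces $y=0$.
\end{itemize}
In both cases \eqref{eq:ode} gives $\tilde\sigma_u(cf)=0$. Hence $\sigma_{u,v}$ is supported on $\{0,1\}$.

\smallskip\noindent\emph{The induction step.}
Now let the arc lie in an arbitrary cycle, with distinct endpoints. If $k$ is an interior vertex of the arc, the induction hypothesis already gives
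\[
 c_{0\ell}\,c_{0k}\equiv c_{k\ell}\,c_{0k}\equiv c_{k\ell}\,c_{0\ell},
\]
which is \eqref{eq:ultra}.

Otherwise $k$ lies on the complementary arc, endpoints included. By \eqref{eq:cont} it suffices to test against $\Theta'$ of the form \eqref{eq:theta} with bounded $f_j$. Form $Y$ from the factors at the interior vertices of the arc, as above. Choose $\phi$ equal to $1$ on the supports of $\phi_0$ and $\phi_\ell$, and write $b=(\phi(s)\vartheta)^{1/2}$. Then $\cL(c_{0\ell}(c_{0k}-c_{\ell k})\Theta';\bs\phi)$ equals
\[
 \lim_d\frac1N\,\E\sum_{\xi,\eta}b(\xi)b(\eta)\,Y(\xi,\eta)\,\big(\omega(\xi)\cdot\omega(\eta)\big)\,
 \big(\omega(\xi)-\omega(\eta)\big)\cdot Y'(\eta,\xi).
\]
Here $Y'$ is the $\C^d$-valued sum along the complementary arc. It includes the vector $\omega(\xi_k)$ and the factors $f_j(g\omega)\phi_j(s)\vartheta^{1/2}$ at the endpoints $j=0,\ell$.

The quantity $N^{-1}\E\sum|Y'|^2$ is again a cyclic sum, so it is bounded by \eqref{eq:holder}. Also $|\omega(\xi)-\omega(\eta)|^2=2(1-c)$. By the Cauchy--Schwarz inequality, the square of the displayed limit is bounded in modulus by a constant times $\sigma_{0,0}(c^2(1-c))=0$. This proves \eqref{eq:ultra}.

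\subsection{Expansion over partitions}
For a partition $\pi$ of the vertices, let $|\pi|$ be its number of blocks. Let $\bs c^\pi$ be the matrix with entries $1$ within blocks and $0$ elsewhere. For any symmetric $0$--$1$ matrix $\bs e$ with unit diagonal, put
\[
 Q_{\bs e}=\prod_{i<j,\ e_{ij}=1}c_{ij}\prod_{i<j,\ e_{ij}=0}(1-c_{ij}),
\]
and write $Q_\pi$ when $\bs e=\bs c^\pi$.

Since $c_{ij}^2\equiv c_{ij}$, we have $c_{ij}Q_{\bs e}\equiv e_{ij}Q_{\bs e}$, and every polynomial satisfies $\Theta\equiv\sum_{\bs e}\Theta(\bs e)Q_{\bs e}$. If $e_{ij}=e_{ik}=1$ and $e_{jk}=0$, then $Q_{\bs e}\equiv c_{ij}(c_{ik}-c_{jk})Q_{\bs e}\equiv0$. So only partitions remain:
\begin{equation}\label{eq:part}
 \cL(\Theta;\bs\phi)=\sum_\pi\Theta(\bs c^\pi)\,\cL(Q_\pi;\bs\phi).
\end{equation}
Both sides are continuous in the functions $f_j$ of \eqref{eq:theta} for the Gaussian $L^m$ norm. Hence \eqref{eq:part} holds for all $\Theta\in\cF_m$.

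For $\Theta=Q_\pi$, identity \eqref{eq:ward} says that the derivatives $\partial_{u_j}\cL(Q_\pi;\bs\phi^{\bs u})$, summed over any one block of $\pi$, give $\cL(Q_\pi;\bs\phi^{\bs u})$. Adding over the blocks and integrating, we obtain
\begin{equation}\label{eq:scale}
 \cL\big(Q_\pi;\bs\phi^{(T,\dots,T)}\big)=e^{T|\pi|}\,\cL(Q_\pi;\bs\phi).
\end{equation}
Let $\bs1_T$ denote the choice $\phi_1=\dots=\phi_m=1_{(-\infty,T]}$. By \eqref{eq:cont}, both \eqref{eq:part} and \eqref{eq:scale} extend to these functions. Therefore
\begin{equation}\label{eq:final}
 \cL(\Theta;\bs1_T)=\sum_\pi\Theta(\bs c^\pi)\,e^{T|\pi|}\,\cL(Q_\pi;\bs1_0).
\end{equation}
By (G2) and \eqref{eq:holder}, these values are unchanged if $\vartheta$ is replaced by $1_\Omega$.

\subsection{Random selection}
Choose $0<a<1$, $b>\kappa$ and $\gamma'>\gamma$ with $b/a<\kappa_{\gamma'}$. Then fix $T$ so large that $p=e^{-T}$ and $q=\gamma'p$ satisfy $q<1$ and $b/a<\kappa(p,q)$.

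Let $V$ have the columns $v_\xi$, $\xi\in\Omega\cap S_T$, and let $N'$ be their number. By (G2) and (G3), $\E N'/N\to e^T$ and $\|V\|^2\le C_T$. Divide $\R$ into $L$ intervals of equal Gaussian measure, and let $g\in\R^d$ be a standard Gaussian vector. Group the columns according to the interval that contains $g\cdot\omega(\xi)$. Keep each group independently with probability $p$, and call the result $V_I$.

Let $f\ge0$ be a continuous function that vanishes on $[1,\kappa^2]$ and equals $1$ outside $[a^2,b^2]$. We apply Lemma \ref{lem:random} conditionally on $\theta$ and $g$, whenever $M\le qN'$. Since $N'1_{\{M\le qN'\}}\ge N'-M/q$, we get
\begin{equation}\label{eq:lower}
 \lim_d\frac1N\,\E\tr f(V_I^*V_I)\ge\delta e^T\Big(1-\frac\gamma{\gamma'}\Big)>0,
\end{equation}
where $\delta$ does not depend on $L$.

We now compute the moments of the same matrix. Let $\Theta_L(\bs c)$ be the probability that standard Gaussian variables $Z_1,\dots,Z_m$ with correlation matrix $\bs c$ all fall in selected intervals. It is a finite average of functions of the form \eqref{eq:theta}, and
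\[
 \lim_d\frac1N\,\E\tr(V_I^*V_I)^m=\cL(\Theta_L;\bs1_T).
\]
For $\bs c=\bs c^\pi$, the $Z_j$ consist of $|\pi|$ independent variables. These fall in distinct intervals with probability at least $1-m^2/L$. Hence $\Theta_L(\bs c^\pi)\to e^{-T|\pi|}$ as $L\to\infty$, which cancels the factor $e^{T|\pi|}$ in \eqref{eq:final}. It follows that
\[
 \lim_{L\to\infty}\lim_d\frac1N\,\E\tr(V_I^*V_I)^m
 =\sum_\pi\cL(Q_\pi;\bs1_0)=\cL(1;\bs1_0)=\lim_d\frac1N\,\E\tr G_0^m,
\]
where $G_0$ is the Gram matrix of $\{v_\xi:\xi\in\Omega\cap S\}$. The outer equality also holds for $m=0$, where both sides equal $1$.

All these matrices have their spectra in $[0,C_T]$. By the Weierstrass theorem, the outer equality therefore holds with $f$ in place of the $m$th power. But hypothesis (2) puts the spectrum of $G_0$ in $[1,\kappa^2]$, so $f(G_0)=0$. This contradicts \eqref{eq:lower} for large $L$, and proves the lemma. \qed

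\end{document}
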